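# Generic identification of conditional independence and binary Bayesian networks from marginal tables of about half the order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order dependence measures use only marginal tables of a few variables. We determine how large these tables have to be. For binary Bayesian networks with at most $\Delta$ parents per node, tables of $\Delta/2+\zeta\sqrt\Delta+O(1)$ variables, where $\zeta\approx0.337$, identify the Markov equivalence class for almost all parameters. This size is optimal up to an additive constant. In the same almost-everywhere sense, we find the exact threshold for one conditional independence hypothesis with a binary target. We also find it for Markov blanket discovery among sufficiently many binary predictors with an unrestricted joint law.

**Keywords:** reduced-order dependence measure · conditional independence · Bayesian network · Markov blanket · generic identifiability.

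## 1 INTRODUCTION

Suppose that we want to decide whether a predictor $X$ is independent of a target $Y$ given $Z=(Z_1,\dots,Z_k)$, or to find the network generating these variables. The full contingency table grows exponentially with $k$, so it is often replaced by a few of its margins. The criteria $J^{\beta,\gamma}$ of [2], which include JMI and CIFE, use only the tables of $(X,Y,Z_i)$. Kubkowski, Łazęcka and Mielniczuk [10] derived their asymptotic distributions and built a conditional independence test on them (see also [11]). These criteria need not vanish under the null hypothesis, and the test is calibrated by permutations within the strata of the whole vector $Z$. It is suggested in [10] that terms of higher order be included. This raises the question of the order at which the marginal tables themselves determine the dependence structure.

Here we show that, for binary variables and almost all parameters, the order can be reduced by about one half and no further. Let $r^*(k)$ be the least $r$ with $P(\mathrm{Bin}(k,1/2)\le r)>3/4$. By the Berry–Esseen theorem,

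$$r^*(k)=k/2+\zeta\sqrt k+O(1),\qquad \zeta=\Phi^{-1}(3/4)/2\approx0.337 .$$

The main result, Theorem 4, concerns binary Bayesian networks with any number of nodes and at most $\Delta$ parents per node. Tables of $r^*(\Delta)+2$ variables identify the Markov equivalence class for almost all parameters. Tables of fewer than $r^*(\Delta-1)$ variables do not, and the two bounds differ by at most three.

Theorem 1 gives the exact threshold for a single hypothesis, with binary $Y$ and arbitrary finite alphabets for the other variables. Theorems 2 and 3 describe quantitatively what happens on the two sides of it. Theorem 5 gives the exact threshold for Markov blankets.

Standard structure learning uses tables of $\Delta+1$ variables for scores, or $\Delta+2$ variables for independence tests [15]. What can be learned from independence *statements* of low order is described in [9, 18]. Numerical tables are used in [3], where the recovery condition for a single release is that every set of $\Delta+1$ variables be covered. Our gain depends on excluding a null set of parameters. This cannot be avoided: if $Y$ is a noisy parity of $\Delta$ independent fair bits, all tables of $\Delta$ variables are uniform.

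We use generic identifiability as in [1] and the algebraic view of networks from [8]. The tangent space arguments are of the kind used for tensor decompositions [4]. The count which produces one half also underlies algebraic attacks on stream ciphers [5]. For networks, a dimension count alone is insufficient, because the relevant margins may belong to families of small dimension. Lemma 3 overcomes this difficulty.

## 2 PRELIMINARIES

### 2.1 Reduced-Order Tables

All variables take finitely many values, and at least two. Let $Z$ range over $\mathcal Z=\prod_i\mathcal Z_i$, and call the $m=|\mathcal Z|$ elements of this set strata. Let $V_r$ be the span of the functions on $\mathcal Z$ which depend on at most $r$ coordinates, with $V_r=0$ for $r<0$. Denote by $\Pi$ the orthogonal projection onto $V_r$, and put

$$U_r=V_r^\perp,\qquad \rho_r=\frac{\dim V_r}{m}=\frac1m\sum_{|T|\le r}\ \prod_{i\in T}(|\mathcal Z_i|-1).$$

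Relabelling the values of the $Z_i$ preserves $V_r$ and acts transitively on strata. Hence every diagonal entry of $\Pi$ equals $\rho_r$. For binary variables,

$$\rho_r=P(\mathrm{Bin}(k,1/2)\le r),\qquad U_r=\chi V_{k-r-1},\qquad \chi(z)=(-1)^{z_1+\dots+z_k}. \tag{1}$$

In this case $\rho_r$ is nonincreasing in $k$, and $\rho_r>1/2$ if and only if $k\le 2r$.

The *tables of order $r$* for the hypothesis

$$H_0:\ X\perp Y\mid Z$$

are the laws of $(X,Y,Z_T)$ with $|T|\le r$. Thus $J^{\beta,\gamma}$ is a function of the tables of order 1. Knowing the tables of order $r$ is equivalent to knowing $\pi_rp$, the array obtained by applying $\Pi$ to every $p(x,y,\cdot)$.

### 2.2 Models and Their Varieties

Let $\psi$ be a polynomial map from an open set of real parameters to arrays with positive entries. The normalised arrays $P_\theta$ form a *model*. Any collection of marginal tables is encoded by an orthogonal projection $\pi$ onto a space $W$ containing the constants.

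Two models are *distinguishable* from these tables if some Borel set contains $\pi P_\theta$ for almost all $\theta$ and excludes $\pi P'_{\theta'}$ for almost all $\theta'$. A property is *generic* if it holds outside a proper algebraic set of parameters. It then holds almost everywhere.

We allow complex scalars and use the bilinear pairing $\langle F,p\rangle=\sum Fp$. The *variety* $\mathcal V\subseteq W$ of a model is the Zariski closure of the scalar multiples of the $\pi P_\theta$. It is an irreducible cone. Let $\mathcal N(\theta)$ consist of the $F\in W$ which annihilate $\psi(\theta)$ and all its first partial derivatives.

**Lemma 1.** *(i) If $\mathcal V\not\subseteq\mathcal V'$, then $\pi P_\theta\notin\mathcal V'$ for generic $\theta$. In particular, models with different varieties are distinguishable.*

*(ii) For generic $\theta$, the space $\mathcal N(\theta)$ is the annihilator of the tangent space of $\mathcal V$ at $\pi\psi(\theta)$, and $\dim\mathcal N(\theta)=\operatorname{codim}\mathcal V$. If also $\mathcal V'=\mathcal V$ and $\pi\psi'(\theta')=\pi\psi(\theta)$ for some complex $\theta'$, then $\mathcal N(\theta)\subseteq\mathcal N'(\theta')$.*

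*(iii) If $\mathcal V=W$, the tables of the model fill a set with nonempty interior among all tables of total mass one. The model is then not distinguishable from any model containing it.*

*Proof.* For (i), take a homogeneous polynomial which vanishes on $\mathcal V'$ but not on $\mathcal V$.

The first statement of (ii) is generic smoothness in characteristic zero. The second holds because the differential of a map into $\mathcal V$ takes values in its tangent space.

In (iii), the map $\theta\mapsto\pi P_\theta$ is generically a submersion, so its image has nonempty interior. For either model, a Borel subset of this image with positive measure has a preimage of positive measure. This follows from Sard's theorem, the local form of a submersion and Fubini's theorem. A distinguishing set would therefore split the image into two null sets. ∎

Two elementary principles will be used repeatedly.

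**(P)** Let $M(\theta)$ be a polynomial matrix and let $\theta$ be generic. If $Mg=0$ and $\lambda^TM=0$, then $\lambda^T\dot Mg=0$ for every directional derivative $\dot M$. Indeed, the rank is locally constant, so we may extend $g$ to a smooth family of kernel vectors and differentiate.

**(S)** Let $K(\theta)$ be a space of scalar or vector functions on a product set, defined by linear equations rational in $\theta$. Suppose that relabelling values permutes the family of these spaces through an invertible affine change of parameters. Then either generically $K(\theta)=0$, or generically its elements have no common zero. Indeed, the generic rank of evaluation at a point is the same at all points.

**Lemma 2.** *For generic functions $v_0,v_1$ on $\mathcal Z$, the map $M(v):(g_0,g_1)\mapsto g_0v_0+g_1v_1$ from $V_r^2$ to $\mathbb C^{\mathcal Z}$ is injective if $\rho_r\le1/2$ and surjective if $\rho_r\ge1/2$.*

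*Proof.* If $g$ is in the kernel and $\lambda$ is in the left kernel, (P) gives $\lambda(z)g(z)=0$ for all $z$. By (S), one of the two kernels is trivial. Comparing dimensions completes the proof. ∎

## 3 THE ORDER NEEDED FOR CONDITIONAL INDEPENDENCE

In this section $Y$ is binary, $X$ ranges over $\mathcal X$, and

$$\tau=\frac12+\frac1{2|\mathcal X|}.$$

When all variables are binary, $\rho_r>\tau$ means $r\ge r^*(k)$.

**Theorem 1.** *(i) If $\rho_r>\tau$, some polynomial in the tables of order $r$ vanishes under $H_0$ and is nonzero for almost every law. Moreover, almost every law satisfying $H_0$ is the only law satisfying $H_0$ with its tables of order $r$.*

*(ii) If $\rho_r\le\tau$, the tables of order $r$ of the positive laws satisfying $H_0$ fill a set with nonempty interior. Hence $H_0$ is not distinguishable from the unrestricted model.*

*Proof.* Regard the slice at stratum $z$ as a $|\mathcal X|\times2$ matrix, and parametrise $H_0$ by $\psi(u,v)(z)=u_zv_z^T$. Then

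$$\mathcal N=\{F\in W:\ F(z)v_z=0,\ u_z^TF(z)=0\ \text{ for all }z\}.$$

There are at most $|\mathcal X|+1$ independent equations per stratum, and $\dim W=2|\mathcal X|\rho_rm$. For $\rho_r\ge1/2$ and generic $v$, Lemma 2 gives

$$\pi_r\big((w_zv_z^T)_z\big)=0\quad\Longrightarrow\quad w=0, \tag{2}$$

because each coordinate of $w$ lies in the left kernel of $M(v)$.

(i) Counting equations gives $\mathcal N\ne0$. Thus $\mathcal V\neq W$, and a nonzero homogeneous polynomial vanishes on $\mathcal V$.

Now let $(u,v)$ be generic and let $\pi_r\psi(u',v')=\pi_r\psi(u,v)$. By Lemma 1(ii), $F(z)v'_z=0$ for all $F\in\mathcal N$. By (S), for each $z$ some $F(z)$ is nonzero, and its kernel is the line spanned by $v_z$. Hence $v'_z$ is a multiple of $v_z$, and (2) gives $\psi(u',v')=\psi(u,v)$.

(ii) By Lemma 1 it suffices to show that $\mathcal N=0$. Each row of an element of $\mathcal N$ lies in $\ker M(v)$, so Lemma 2 settles the case $\rho_r\le1/2$.

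Let $\rho_r>1/2$ and suppose that $\mathcal N\ne0$. Take $(\dot u,\dot v)$ in the kernel of the Jacobian of $\pi_r\psi$. Applying (P) to this Jacobian, with derivatives in the $u$ directions, gives $F(z)\dot v_z=0$ for all $F\in\mathcal N$. As above, $\dot v_z=\lambda_zv_z$, and then (2) gives $\dot u_z=-\lambda_zu_z$. The kernel therefore has dimension $m$. The Jacobian has rank $(|\mathcal X|+1)m\ge\dim W$, which contradicts $\mathcal N\neq0$. ∎

### 3.1 Special Case: Low Orders

Let all variables be binary and $k\ge2$. By Theorem 1(ii), an analytic function of the tables of order 1 which vanishes under $H_0$ is identically zero. In particular, no nonzero combination of the entropies occurring in $J^{\beta,\gamma}$ vanishes throughout $H_0$.

Further below the threshold, the ambiguity affects every law whose probabilities do not vary too much across strata.

**Theorem 2.** *Let $p$ be positive, with $\max_zp(x,y,z)\le\kappa\min_zp(x,y,z)$ for all $x,y$. If*

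$$8(1+\kappa)^2\rho_r\ln(2m)<1,$$

*then some positive law satisfying $H_0$ has the same tables of order $r$ as $p$.*

*Proof.* Let $\sigma_z$ be independent random signs and write $f_-=\max(-f,0)$. The contraction inequality [12, Theorem 4.12] says that a 1-Lipschitz map fixing zero, applied to each coordinate, increases the expected supremum of the absolute value of a Rademacher sum by at most a factor of two. Since $\langle\sigma,f\rangle=\langle\Pi\sigma,f\rangle$ on $V_r$,

$$E\sup_{f\in V_r,\ \|f\|_1\le1}|\langle\sigma,f_-\rangle|\le2E\|\Pi\sigma\|_\infty\le2\sqrt{2\rho_r\ln(2m)}=:\delta .$$

The last step holds because each coordinate of $\Pi\sigma$ is sub-Gaussian with variance parameter $\rho_r$.

Fix signs for which the supremum is at most $\delta$, and let $A_y=\{z:\sigma_z=(-1)^y\}$. If a nonzero $f\in V_r$ is nonnegative on $A_y$, then $\|f_-\|_1\le\delta\|f\|_1$. As $(1+\kappa)\delta<1$, this implies $\langle f,p(x,y,\cdot)\rangle>0$. By duality, $\Pi p(x,y,\cdot)$ is interior, in $V_r$, to the cone generated by the projections of the point masses in $A_y$.

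Put $v_z(y)=1\{z\in A_y\}$. We have shown that the linear map $u\mapsto\pi_r\psi(u,v)$ is onto and takes the value $\pi_rp$ at a positive $u$. Both properties persist when a small positive constant is added to $v$. ∎

For binary $Z_i$ and $r=1$, the condition holds whenever $1+\kappa\le2^{k/2}/(3k+3)$. For fixed $\kappa$ and large $k$, it holds for all $r\le k/2-\sqrt{k\ln k}$. This does not conflict with the power of the test in [10], whose permutations use the full strata.

### 3.2 A Reduced-Order Test

Above the threshold the separation is substantial. Define

$$J_r(p)=m\min_{q\in H_0}\|\pi_r(p-q)\|_2^2 .$$

Let $\hat p$ be the empirical law of $n$ independent observations, and reject $H_0$ when $J_r(\hat p)>m/(\alpha n)$.

**Theorem 3.** *The test has level at most $\alpha$ for every $n$. Suppose that $X$ is binary and $\rho_r\ge3/4+\eta$ with $\eta>0$. Let $p=\xi/\sum\xi$, where the $4m$ entries of $\xi$ are independent, lie in $[0,1]$ and have densities bounded by $B$. There is $c=c(\eta,B)>0$ such that $J_r(p)\ge c$ with probability at least $1-2^{-m}$. Against every such $p$ the power is at least $1-\alpha$ when $n>4m/(\alpha c)$.*

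*Proof.* We have $|J_r(\hat p)^{1/2}-J_r(p)^{1/2}|\le\sqrt m\|\hat p-p\|_2$ and $E\|\hat p-p\|_2^2\le1/n$. The statements on level and power follow from Markov's inequality.

Suppose that $J_r(p)\le\delta^2/16$. Then $\|\pi_r(\xi-q)\|_2\le\delta\sqrt m$ for a nonnegative array $q$ with mass at most $4m$ and slices of rank at most one. The set $A$ of strata of $q$-mass above $8/\eta$ has at most $\eta m/2$ elements. Each other slice lies within $\delta$ of a fixed net of $(C_\eta/\delta)^3$ matrices.

Let $Q$ project onto the elements of $W$ vanishing on $A$. Its rank $D$ is at least $(3+2\eta)m$, and $Q\xi$ lies within $2\delta\sqrt m$ of the projection of an array of net points. By [14, Theorem 1.1], a rank $D$ projection of $\xi$ has density at most $(CB)^D$, with $C$ absolute. For small $\delta$, a union bound over $A$ and the net bounds the probability of this event by

$$2^m(C_\eta/\delta)^{3m}(C'B\delta)^{(3+2\eta)m}.$$

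This is at most $2^{-m}$ once $\delta$ is small enough in terms of $\eta$ and $B$. ∎

## 4 IDENTIFICATION OF BAYESIAN NETWORKS

From now on all variables are binary. A directed acyclic graph (DAG) $G$ defines the model $p(x)=\prod_w\theta_w(x_w\mid x_{pa(w)})$, with free parameters $\theta_w(1\mid\cdot)\in(0,1)$. We identify nodes with variables and use two classical facts.

- Two DAGs are Markov equivalent if and only if they have the same adjacencies and the same v-structures [17].
- A conditional independence holds throughout the binary model of $G$ if and only if the corresponding d-separation holds [13].

**Theorem 4.** *Consider DAGs on $N$ binary variables with at most $\Delta\ge2$ parents per node.*

*(i) Any two such DAGs which are not Markov equivalent have different varieties of tables of at most $r^*(\Delta)+2$ variables. They are therefore distinguishable from these tables.*

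*(ii) If $N\ge\Delta+1$, there are two such DAGs which are not Markov equivalent and are not distinguishable from the tables of fewer than $r^*(\Delta-1)$ variables.*

For $\Delta=5,7,10,20$, part (i) uses tables of $5,6,8,14$ variables, whereas a node with its parents has $6,8,11,21$.

**Corollary 1.** *Among the DAGs with at most $\Delta$ parents per node, keep those whose model reproduces the empirical tables of at most $r^*(\Delta)+2$ variables to within $n^{-1/3}$. Choose one whose variety has least dimension. For every true DAG in this class and almost all its parameters, the choice is Markov equivalent to the true DAG with probability tending to one.*

*Proof.* With probability tending to one, the true DAG $G$ is kept and every $G'$ whose variety misses the true tables is discarded. By Lemma 1(i), for almost all parameters the remaining graphs satisfy $\mathcal V(G)\subseteq\mathcal V(G')$. By Theorem 4(i) and irreducibility, each is equivalent to $G$ or has a variety of larger dimension. ∎

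### 4.1 A Property of Margins of Networks

The next lemma applies to any nodes of any network, with all other nodes summed out.

**Lemma 3.** *Let $X,Z_1,\dots,Z_k$ be distinct nodes of a binary Bayesian network, and let $k\le2r$. Put $a(z)=P(X=1\mid Z=z)$. For generic parameters,*

$$p(z)\,a(z)(1-a(z))\ \notin\ U_r+aU_r. \tag{3}$$

*Proof.* We may delete all nodes which are not ancestors of $(X,Z)$. Call $X,Z_1,\dots,Z_k$ observed and the remaining nodes hidden.

*Factorisation.* Keep only the arrows leaving hidden nodes, and call the resulting connected components districts. As in [16],

$$p(x,z)=\prod_DQ_D,$$

where $Q_D$ is the product of the tables $\theta_w$, $w\in D$, summed over the hidden variables in $D$. Its arguments are the observed variables in $D\cup pa(D)$. Call $D$ *active* if $X$ is one of them.

Statement (3) says that some $g$ satisfies $g,ga\in V_r$ and $E[g\,a(1-a)]\ne0$. If $Z_i$ is not an argument of any active factor, then $a$ does not depend on $z_i$. A function $g$ for the smaller set of conditioning variables then also works for $Z$. The case $k=0$ is trivial. By induction, we may thus assume that every $Z_i$ is an argument of an active factor.

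Partition the $Z_i$ into possibly empty blocks $B_D$ indexed by the active districts. Assign $Z_i$ to its own district if that district is active. Otherwise assign it to an active district containing one of its children.

Write $p_x=p(x,\cdot)$. After multiplication by $p(z)$, (3) follows if

$$p_0U_r+p_1U_r+\operatorname{span}(p_0p_1)\quad\text{has dimension }2\dim U_r+1. \tag{4}$$

This is the nonvanishing of a minor. It suffices to verify it at one limit of arrays in the image of the parametrisation, and the parameters need not lie in $(0,1)$.

*A limit of the factors.* For each observed node $j$, choose $h_j$ with $h_j(0)+h_j(1)=1$. For every node $w$, choose a function $\phi_w$ of its observed parents. We claim that one can obtain the limit

$$Q_D=\prod_{j\in D\text{ observed}}h_j(x_j)+\prod_{j\in D\text{ observed}}(-1)^{x_j}\prod_{w\in D}\phi_w . \tag{5}$$

Related perturbations of districts are used in [7].

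Let $A_j$ be the set of hidden nodes with a directed path to $j$ whose intermediate nodes are hidden. For hidden $w$, put $n_w=|\{j:w\in A_j\}|\ge1$. Let $I_w$ indicate that all hidden parents of $w$ equal one. Set

$$\theta_w(1\mid\cdot)=\varepsilon^{n_w}\phi_wI_w\quad(w\text{ hidden}),$$

$$\theta_j(x_j\mid\cdot)=h_j(x_j)+\varepsilon^{-|A_j|}(-1)^{x_j}\phi_jI_j\quad(j\text{ observed}).$$

If $D$ has no hidden node, it is a single node and (5) is exact. Otherwise, consider a term of $Q_D$, and let $C$ be the set of hidden nodes equal to one in it. The term vanishes unless $C$ is closed under taking hidden parents. In that case its order in $\varepsilon$ is at least

$$\sum_{w\in C}n_w-\sum_{j:\,A_j\subseteq C}|A_j|=\sum_{j:\,A_j\not\subseteq C}|A_j\cap C|,$$

where $j$ runs over the observed nodes of $D$. Since $D$ is connected, this is positive unless $C$ is empty or contains all hidden nodes of $D$. These two terms give (5) as $\varepsilon\to0$.

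For every $Z_i$ take $h(0)=1/3$ and $h(1)=2/3$, and put $e(z)=(-1)^z/h(z)$. Then

$$1/e=-1/3+2e/9. \tag{6}$$

Given distinct nonzero numbers $t_0,t_1$, put $\lambda=(1/t_0-1/t_1)^{-1}$ and $h_X(x)=(-1)^x\lambda/t_x$. In inactive districts take $\phi_w=0$. In an active district, let $\prod_w\phi_w$ be the product of $e(z_i)$ over $Z_i\in B_D\setminus D$, multiplied by $\lambda$ if $X\in D$ and by $t_x$ otherwise. The limit array is

$$p_x(z)=h_X(x)\prod_ih(z_i)\prod_{D\text{ active}}(1+t_x\Gamma_D),\qquad \Gamma_D=\prod_{Z_i\in B_D}e(z_i).$$

Up to nonzero constants, we therefore have

$$\omega:=\frac{p_1}{p_0}=\prod_D\omega_D,\qquad \omega_D=\frac{1+t_1\Gamma_D}{1+t_0\Gamma_D},\qquad \chi p_1=\prod_D\Big(t_1+\frac1{\Gamma_D}\Big). \tag{7}$$

*Verification of (4).* We use the linear algebra of opposite filtrations [6]. Say that a nowhere vanishing function $\omega$ of $l$ bits *splits* if the space of all functions is a direct sum $H^0\oplus\dots\oplus H^l$ such that, for all $s$,

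$$V_s=\bigoplus_{j\le s}H^j,\qquad \omega V_s=\bigoplus_{j\ge l-s}H^j .$$

This happens exactly when $V_s$ and $\omega V_{l-1-s}$ are complementary for all $s$, and then $H^j=V_j\cap\omega V_{l-j}$. Hence splitting is an open condition, the spaces $H^j$ vary continuously, and $H^0$ consists of the constants. If functions of disjoint sets of variables split, so does their product. Its grading is the tensor product grading.

On a block of size $l$, the function $\Gamma_D$ splits. Here $H^j$ is spanned by the products of $j$ distinct factors $e(z_i)$. By (6), $1/\Gamma_D$ has a nonzero component in every $H^j$.

Take $t_0=0$ and let $t_1\to\infty$. Then $\omega_D/t_1\to\Gamma_D$. For large $t_1$, therefore, $\omega_D$ splits and $t_1+1/\Gamma_D$ has a nonzero component in every degree, since the added constant affects only $H^0$. These properties persist for small $t_0\ne0$, simultaneously for all blocks.

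By (7), $\omega$ splits and $\chi p_1$ has a nonzero component in every degree $0,\dots,k$. Let $s=k-r-1$, so that $s+1<k-s$. The spaces $V_s$ and $\omega V_s$ occupy disjoint sets of degrees, and neither uses degree $s+1$ when $s\ge0$. For $s<0$ both are zero. Thus

$$V_s+\omega V_s+\operatorname{span}(\chi p_1)$$

is a direct sum. Multiplying by $\chi p_0$ and using (1) gives (4). ∎

### 4.2 Proof of Theorem 4

Put $r=r^*(\Delta)$ and suppose that $\mathcal V(G)=\mathcal V(G')$. We show by induction on $N$ that $G$ and $G'$ are equivalent. The case $N=1$ is trivial. Let $L$ be a node without children in $G$.

*Set-up.* Suppose that $X\perp Y\mid Z$ holds throughout $G'$, where $Z$ consists of at most $\Delta$ variables. The two models have the same variety $\mathcal V$ of tables of order $r$ for this triple, since it is the closure of a linear image of their common variety. For a law from $G'$, put

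$$a(z)=P(X=1\mid z),\quad b(z)=P(Y=1\mid z),\quad U=U_r,\quad \mathcal E=U+aU,$$

$$K=\{g:\ g,ga,gb,gab\in V_r\}=(\mathcal E+b\mathcal E)^\perp .$$

Since $\rho_r>3/4$, we have $4\dim U<m$. Therefore $\dim\mathcal E<m/2$ and $K\ne0$. By (S), generically

$$\mathcal E+b\mathcal E\ \text{ contains no nonzero function supported on one stratum.} \tag{8}$$

For $g\in K$, the function $F_g=g(z)(x-a(z))(y-b(z))$ lies in $W$. It annihilates $p$ and every derivative of $p$ in the parameters of $G'$.

Let $\Lambda$ be a linear map on arrays such that the tables of $\Lambda p$ are linear functions of the tables of $p$. Suppose that $p\mapsto p+t\Lambda p$ preserves the image of the parametrisation of $G$ for all $t$. Then it preserves $\mathcal V$, so $\pi_r\Lambda p$ is tangent to $\mathcal V$ also at laws from $G'$. Lemma 1(ii) gives, for generic parameters of $G'$,

$$\langle F_g,\Lambda p\rangle=0\qquad\text{for all }g\in K. \tag{9}$$

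*Step 1. Every parent $X$ of $L$ in $G$ is adjacent to $L$ in $G'$.*

Suppose not, and put $Y=L$. Let $Z=pa_{G'}(Y)$ if $X$ is not a descendant of $Y$ in $G'$, and $Z=pa_{G'}(X)$ otherwise. In both cases $X\perp Y\mid Z$ throughout $G'$.

In $G$, add $tx$ to $\theta_L(1\mid\cdot)$. Since $L$ has no children, this corresponds to

$$\Lambda p(x,y,z)=x(2y-1)p(x,z).$$

A direct calculation turns (9) into

$$c:=p(z)\,a(1-a)\in\mathcal E+b\mathcal E. \tag{10}$$

If $Z=pa_{G'}(X)$, then $a$ is a free table, which can be varied with $p(z)$ and $b$ fixed. By (10), $p(z)a(1-a)=u+au'$ for some $u,u'\in U+bU$. Each pair $(u,u')$ allows only finitely many $a$. Thus $a$ is confined to a set of dimension at most $4\dim U<m$, a contradiction.

If $Z=pa_{G'}(Y)$, then $b$ is a free table, which can be varied with $c$ and $\mathcal E$ fixed. Near a generic $b$, the map $(u,u')\mapsto u+bu'$ on $\mathcal E^2$ has constant rank. We may therefore write $c=u+bu'$ with $u,u'\in\mathcal E$ depending smoothly on $b$.

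Differentiating with respect to $b(z)$ shows that $u'(z)1_{\{z\}}\in\mathcal E+b\mathcal E$. By (8), $u'=0$, so $c\in\mathcal E$. This contradicts Lemma 3, which applies because $\rho_r>1/2$.

*Step 2. Let $Y$ be a child of $L$ in $G'$, with $pa_{G'}(Y)=\{L\}\cup Z'$. If $X$ is another node which is neither a parent nor a descendant of $Y$ in $G'$, then $Z'$ d-separates $X$ from $L$ in $G'$.*

Apply the set-up with $Z=(L,Z')$. In $G$, add $t\theta_L(0\mid\cdot)$ to $\theta_L(1\mid\cdot)$. This corresponds to

$$\Lambda p(x,y,l,z')=(2l-1)p(x,y,0,z').$$

Write $a_l=a(l,\cdot)$ and $b_l=b(l,\cdot)$, and put $d(z')=P(L=0,z')(a_0-a_1)(z')$. Now (9) says that

$$c(l,z'):=l\,d(z')\,(b_0-b_1)(z')\in\mathcal E+b\mathcal E .$$

The table $b$ is free, and $d$ and $\mathcal E$ do not depend on it. As in Step 1, write $c=u+bu'$ smoothly. Differentiating with respect to $b(1,z')$ and using (8) gives $u'(1,z')=-d(z')$. Hence

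$$u(1,\cdot)=d\,b_0 .$$

If $d$ had no zeros, varying $b_0$ would give $\dim\mathcal E\ge m/2$, which is false. So $d$ has a zero for generic parameters. The $d(z')$ are finitely many rational functions of the parameters, so one of them vanishes identically. By relabelling, all of them do. Thus $X\perp L\mid Z'$ throughout $G'$, and d-separation follows.

*Step 3. The graphs $G-L$ and $G'-L$ are Markov equivalent.*

Summing out $L$ in the model of $G$ gives the model of $G-L$. We claim that the same holds for $G'$. Every law of $G'-L$ arises, by taking tables which do not depend on $L$.

Conversely, fix a topological order of $G'$ and let $Y\ne L$. If $Y$ is not a child of $L$, then given its parents it is independent of its other predecessors. If it is a child, Step 2 shows that $Z'$ d-separates $L$ from each, and hence from all, of the predecessors of $Y$ outside $\{L\}\cup Z'$. The conditional law of $Y$ given its predecessors other than $L$ is then

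$$\sum_l\theta_Y(\cdot\mid l,z')P(l\mid z'),$$

which depends only on $z'$. This proves the claim. Consequently $\mathcal V(G-L)=\mathcal V(G'-L)$, and the induction hypothesis applies.

*Step 4. Conclusion.*

By Steps 1 and 3, every adjacency of $G$ is an adjacency of $G'$. Exchanging the roles of the graphs shows that their adjacencies coincide.

A v-structure of $G$ not involving $L$ belongs to $G'$ by Step 3. Any other v-structure of $G$ has the form $X\to L\leftarrow Y$, and we may assume that $Y$ follows $X$ in a topological order of $G'$. If it is not a v-structure of $G'$, then $Y$ is a child of $L$ in $G'$. Also, $X$ is neither a parent nor a descendant of $Y$, and it is adjacent to $L$. This contradicts Step 2.

So every v-structure of $G$ belongs to $G'$, and the converse follows by symmetry. This proves (i).

For (ii), take the complete DAG on $Z_1,\dots,Z_{\Delta-1},X,Y$ in this order, and the same DAG without the arrow $X\to Y$. Their models are the unrestricted model and $H_0$. If $R<r^*(\Delta-1)$, Theorem 1(ii) shows that they are not distinguishable from the tables of order $R$, which determine all tables of $R$ variables. Adding isolated nodes does not change this, by Fubini's theorem. ∎

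## 5 APPLICATION TO FEATURE SELECTION

Markov equivalent networks have the same Markov blankets. Corollary 1 therefore recovers all blankets, however large, provided that the number of parents is bounded by $\Delta$. We now drop the network assumption.

Let $Y,X_1,\dots,X_N$ be binary. For $S\subseteq\{1,\dots,N\}$, let $\mathcal M_S$ be the model parametrised by $u(x)v_y(x_S)$. It consists of the positive laws with $Y\perp X_{S^c}\mid X_S$, and the law of the predictors is unrestricted. We observe the tables of $(Y,X_T)$ with $|T|\le r+1$. These are all the tables available to a selection criterion of order $r$.

**Theorem 5.** *Let $|S|=k\ge1$.*

*(i) If $k\le2r$ and $N\ge k+2\sqrt k$, then $\mathcal M_S$ is distinguishable from every $\mathcal M_{S'}$ with $S'\ne S$. For almost every law in $\mathcal M_S$, the tables also determine $P(Y=1\mid X)$ within $\mathcal M_S$.*

*(ii) If $k>2r$, then $\mathcal M_S$ is not distinguishable from any $\mathcal M_{S'}$ with $S'\supset S$.*

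*Proof.* The space $\mathcal N$ consists of the pairs $F=(F_0,F_1)$ of polynomials in $x$ of degree at most $r+1$ such that

$$F_0v_0+F_1v_1=0,\qquad \sum_{x_{S^c}}F_1(x)u(x)=0\quad\text{for every }x_S. \tag{11}$$

Expand $F=\sum_{T\subseteq S^c}F^T(x_S)\prod_{i\in T}x_i$. Let $K_j$ be the kernel of the map in Lemma 2 at order $j$, on the variables in $S$. The first equation in (11) says that $F^T\in K_{r+1-|T|}$ for all $T$.

(ii) If $k>2r$, then $K_r=0$, so $F$ depends only on $x_S$. The second equation in (11) gives $F=0$. Apply Lemma 1(iii).

(i) If $k\le2r$, then

$$\dim K_{r+1}\ge\dim K_r\ge(2\rho_r-1)2^k\ge\binom k{\lfloor k/2\rfloor}\ge\frac{2^k}{2\sqrt k}.$$

The terms with $|T|\le1$ supply at least $(N-k+1)2^k/(2\sqrt k)>2^k$ dimensions. The second equation in (11) imposes $2^k$ conditions, so $\mathcal N\ne0$. By (S), at every $x$ some $F\in\mathcal N$ is nonzero. Hence $\mathcal N$ determines the odds $v_1/v_0=-F_0/F_1$ at every $x$.

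Suppose that $\mathcal M_{S'}$ has the same variety. By Chevalley's theorem, a generic $(u,v)$ has the same tables as some generic complex $(u',v')$ for $S'$. By Lemma 1(ii) the two spaces $\mathcal N$ coincide, so $v_1/v_0=v_1'/v_0'$. These generic odds depend exactly on the variables in $S$ and $S'$, respectively, and hence $S=S'$.

The last assertion of (i) follows in the same way from the inclusion in Lemma 1(ii), applied with $S'=S$. ∎

For $r=1$, the order of JMI and CIFE, the threshold is a blanket of two variables. Without assumptions on the law of the predictors, no criterion of this order can tell a larger blanket from its supersets for almost all parameters.

## 6 CONCLUSIONS

For binary variables and almost all parameters, marginal tables of about half the usual size are necessary and sufficient in three problems: deciding a conditional independence hypothesis, finding a Markov blanket among sufficiently many unrestricted predictors, and identifying a Bayesian network with a bounded number of parents up to equivalence.

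The results on networks and blankets concern identification and consistency. We have obtained a sample size bound only for a single hypothesis, in Theorem 3, and we make no claim of computational efficiency. It remains open to close the gap of at most three variables in Theorem 4 and to extend that theorem to larger alphabets.
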